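# Minty's theorem for strictly submonotone mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A topological form of Minty's parametrization theorem is proved for mappings that are strictly submonotone in the directional sense of P. Georgiev. Let $T$ be a maximal such mapping, with nonempty values, on an open subset $U$ of a Banach space, and give its graph the norm $\times$ weak\* topology. If the graph is metrizable, it is homeomorphic to $U$, by homeomorphisms arbitrarily close to the projection. Metrizability is necessary, and it is automatic in separable spaces. No modulus of submonotonicity is assumed, and $T$ need not be a subdifferential. In $\mathbf R^n$ the homeomorphisms can be chosen continuously in parameters, and for $U=\mathbf R^n$, $n\ge3$, the graph is flat in $\mathbf R^{2n}$. Applications are given to pointwise suprema and distance functions.

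## 0 Introduction

If $T$ is a maximal monotone mapping in a Hilbert space and $\lambda>0$, then $(x,y)\mapsto x+\lambda y$ is a homeomorphism of the graph $\operatorname{Gr}T$ onto the space. This theorem of Minty [12] is the source of resolvents and Yosida approximations.

Spingarn [20] introduced strictly submonotone mappings in $\mathbf R^n$ in order to describe the subdifferentials of lower-$C^1$ functions. Georgiev [10] gave a directional definition suited to Banach spaces. He showed that Rockafellar's local boundedness theorem and Kenderov's generic continuity theorem hold for this class. An integration theorem followed in [5].

Minty's formula does not carry over. Every continuous function on $\mathbf R$ is strictly submonotone, so $x+\lambda y$ may fail to be locally injective for every $\lambda>0$, and the graph need not be rectifiable. The closest published extensions known to us use an estimate of the form $\langle x-x',y-y'\rangle\ge-c\|x-x'\|^2$, which reduces the question to the monotone case: see Spingarn [21], Rockafellar [16], and Poliquin and Rockafellar [13]. A semi-algebraic analogue, concerning the dimension of the graph, is in [8].

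We show that the topological conclusion nevertheless survives. Let $T$ be strictly submonotone, with nonempty values, on an open subset $U$ of an arbitrary Banach space $E$. Give $\operatorname{Gr}T$ the norm $\times$ weak\* topology. Our main result (Theorem 5.3) is the following.

> *$T$ is maximal and has a metrizable graph if and only if its graph is closed and, for every continuous $\varepsilon:U\to(0,\infty)$, there is a homeomorphism $g:\operatorname{Gr}T\to U$ with $\|g(x,y)-x\|\le\varepsilon(x)$.*

The graph of a maximal $T$ is metrizable if $E$ is separable. It is also metrizable, for any $E$, if $T$ is norm upper semicontinuous with norm compact values. Strictness cannot be omitted, even in the plane (Example 6.3).

The proof compares the mappings $x+\mu y$ and $x+\lambda y$ when $\lambda/\mu$ is arbitrarily large. Passing from one scale to the next, as in Reifenberg's disc theorem [15], produces errors that need not be summable. Section 2 gives a correction that prevents them from accumulating. Section 3 shows that each trajectory needs the correction only a bounded number of times, so that distances are not distorted too much. The regions where no correction is needed resemble those in the corona decompositions of David and Semmes [7].

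Section 4 deduces, by elementary means, a theorem in $\mathbf R^n$ with parameters. Section 5 passes to Banach spaces, using the approximation theorems for cell-like mappings and the inverse limit method of Brown [1]. Section 6 contains applications.

## 1 Preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space, $S$ is its unit sphere and $U\subset E$ is nonempty and open. Multivalued mappings have nonempty values. Unless stated otherwise, $E^*$ carries the weak\* topology. A *cusco* is an upper semicontinuous mapping with compact convex values. The projection of the graph of a cusco onto its domain is *perfect*, that is, continuous, closed and with compact fibres.

**Definition 1.1** ([10]) *A mapping $T:U\to E^*$ is strictly submonotone if for all $x_0\in U$, $e\in S$ and $\varepsilon>0$ there is $\delta>0$ such that*
$$\langle x-x',y-y'\rangle\ge-\varepsilon\|x-x'\|\qquad(y\in T(x),\ y'\in T(x'))\tag{1.1}$$
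*for all distinct $x,x'\in B(x_0;\delta)$ with $\big\|\frac{x-x'}{\|x-x'\|}-e\big\|<\delta$. It is maximal if no other such mapping on $U$ has a graph containing $\operatorname{Gr}T$.*

Every strictly submonotone mapping on $U$ is locally bounded ([10], Theorem 2.4). The next fact is also essentially from [10].

**Proposition 1.2** *Every strictly submonotone $T:U\to E^*$ is contained in a strictly submonotone cusco. It is maximal if and only if it is a cusco.*

**Proof.** The mapping $\overline T(x)=\bigcap_{r>0}\overline{\rm co}^*\,T(B(x;r))$ is locally bounded and has a closed graph, so it is a cusco. The conditions on $x,x'$ in Definition 1.1 are open. By local boundedness, (1.1) therefore passes to $\overline T$. Thus a maximal $T$ equals $\overline T$.

Conversely, let $T$ be a cusco, and let $y\notin T(x)$ belong to the value at $x$ of a strictly submonotone extension. Choose $e\in S$ with $\langle e,y\rangle>\max\langle e,T(x)\rangle$. Then (1.1) for the pairs $x+te,x$ with $t\downarrow0$ contradicts upper semicontinuity. ∎

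In $\mathbf R^n$ we write $|\cdot|$ for the Euclidean norm, $\Pi_K$ for the metric projection onto a closed convex set $K$, and $Y=\{y:|y|\le1/4\}$. A mapping $T:\mathbf R^n\to\mathbf R^n$ is *$\eta$-monotone up to distance $r$* if
$$\langle x-x',y-y'\rangle\ge-\eta|x-x'|\tag{1.2}$$
whenever $y\in T(x)$, $y'\in T(x')$ and $|x-x'|\le r$.

**Definition 1.3** *Let $B$ be a metric space. A cusco $T:\mathbf R^n\times B\to\mathbf R^n$ is a submonotone family if, for every $\eta>0$, each point has a neighbourhood $W$ such that (1.2) holds whenever $(x,b),(x',b)\in W$, $y\in T(x,b)$ and $y'\in T(x',b)$.*

By compactness, (1.2) then holds for all sufficiently close $x,x'$ in a given bounded set, locally uniformly in $b$. By local boundedness, the product of a submonotone family and a continuous nonnegative function is again a submonotone family.

**Lemma 1.4** *Let $T:\mathbf R^n\to Y$ be $\eta$-monotone up to distance $t>0$. Let $\bar u(z,t)$ be the projection onto $Y$ of the vector with coordinates*
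$$\inf\{y^{(i)}+|z-x-ty|/t:\ y\in T(x),\ x\in\mathbf R^n\},\qquad i=1,\dots,n.$$
*Then $\bar u(\cdot,t)$ is $\sqrt n/t$-Lipschitz, and $|\bar u(x+ty,t)-y|\le\sqrt n\,\eta$ for $y\in T(x)$.*

**Proof.** For two points of the graph put $\xi=(x-x')/t$ and $v=y-y'$. If $|\xi|\le1$, then
$$|\xi+v|^2\ge|v|^2+|\xi|^2-2\eta|\xi|\ge|v|^2-\eta^2.$$
Otherwise $|\xi+v|\ge1/2\ge|v|$. In both cases $|v|\le|\xi+v|+\eta$. Hence at $z=x+ty$ the $i$-th infimum lies in $[y^{(i)}-\eta,y^{(i)}]$. Each infimum is $1/t$-Lipschitz in $z$. ∎

This is McShane's extension formula. The infimum may be restricted to $|x-z|\le t$. So if $T$ is single-valued and jointly continuous in $x$ and a parameter $b$, then $\bar u$ is continuous in $(z,t,b)$.

An *$E$-manifold* is a metrizable space locally homeomorphic to open subsets of $E$. In Section 5 we need the following known result.

**Theorem 1.5** *Let $q:X\to Z$ be a perfect surjection between $E$-manifolds whose fibres are arcs or points. For every neighbourhood $W$ of the diagonal in $Z\times Z$ there is a homeomorphism $h:X\to Z$ with $(q(\zeta),h(\zeta))\in W$ for all $\zeta\in X$.*

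In finite dimensions this is a case of the cell-like approximation theorem of Siebenmann [19] and, in dimension 4, Quinn [14]. In dimension 3 it goes back to Armentrout, and the proviso on fake cubes is removed by Perelman's theorem. An infinite-dimensional $E$ is homeomorphic to a Hilbert space [23]. Then $q$ is a fine homotopy equivalence [11], and such mappings between Hilbert manifolds can be approximated by homeomorphisms [9]. For the last two facts without separability see [17] and [18], respectively.

## 2 Sequences of approximate projections

Condition (2.1) below says, up to an error, that $y_{m+1}$ is the projection of $y_m+\alpha_mp(y_m)$ onto a convex set containing all the earlier points. For $p=0$ the errors can carry the sequence arbitrarily far. A weak attraction towards a fine lattice prevents this.

**Lemma 2.1** *For every $n$ and $\sigma\in(0,1)$ there exist $\nu_0>0$ and $p:\mathbf R^n\to\mathbf R^n$, with $|p|\le\sigma$ and $\operatorname{Lip}p\le\sigma$, having the following property. Let $y_0,\dots,y_M\in\mathbf R^n$ and $\alpha_0,\dots,\alpha_{M-1}\in[0,1]$. Suppose that among any six consecutive $\alpha_m$ at least one equals $1$, and that*
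$$\langle y_m+\alpha_mp(y_m)-y_{m+1},\,y_l-y_{m+1}\rangle\le\nu_0\qquad(0\le l\le m<M).\tag{2.1}$$
*Then $|y_m-y_0|\le\sigma$ for all $m$.*

**Proof.** We may replace $p,\nu_0$ by $sp(\cdot/s),s^2\nu_0$ with $s$ small. So it suffices to find a bounded $\sigma$-Lipschitz $p$ and $\nu_0>0$ for which $|y_M-y_0|$ has a bound independent of the sequence.

Put $Q=3\cdot6^n+1$, $\theta=1/(168Q)$ and $\beta=\theta^2/(18n)$. Take a $1$-periodic $C^2$ function $\varphi$ with $0\le\varphi\le1$, $|\varphi'|\le1$ and $\varphi(s)=s^2/2$ for $|s|\le\frac12-\beta$. Define
$$\Phi(y)=\sum_i\varphi(y^{(i)}),\qquad p=-\tau\nabla\Phi,$$
where $\tau>0$ satisfies $\tau\operatorname{Lip}\nabla\Phi\le\sigma$ and $(\sqrt n+1)\tau\le\theta/3$.

The intervals $[k-\frac12+\beta,k+\frac12-\beta]$, $k\in\mathbf Z$, and the gaps between them partition $\mathbf R$. Call their $n$-fold products *boxes*. A ball of radius 1 meets at most $6^n$ boxes. If $y$ and $y+w$ lie in the same box, then
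$$\Phi(y+w)-\Phi(y)\ge\langle\nabla\Phi(y),w\rangle+|w|^2/2-6n\beta.\tag{2.2}$$

Put $v_m=y_{m+1}-y_m$. The case $l=m$ of (2.1) reads
$$|v_m|^2\le-\alpha_m\tau\langle\nabla\Phi(y_m),v_m\rangle+\nu_0 .$$
Hence $|v_m|\le\alpha_m\tau\sqrt n+\sqrt{\nu_0}$. If $\alpha_m\ge\sqrt{\nu_0}$, then $\langle\nabla\Phi(y_m),v_m\rangle\le(\sqrt{\nu_0}-|v_m|^2)/\tau$. Otherwise $|v_m|\le2\sqrt{\nu_0}$. Since $\operatorname{Lip}\nabla\Phi\le1/\tau$, we can fix $\nu_0\le\tau\theta^2/3$ so small that in both cases
$$|v_m|\le1,\qquad\Phi(y_m)-\Phi(y_{m+1})\ge\frac{|v_m|^2}{2\tau}-\frac{\tau\theta^2}{24}.\tag{2.3}$$

Call an index $m$ *slow* if $\alpha_m=1$ and $|v_m|\le\tau\theta$. We claim that
$$\Phi(y_i)-\Phi(y_j)\ge\frac\theta{28}|y_i-y_j|-3\theta^2\tag{2.4}$$
holds for $i\le j$ in each of three cases.

1) *None of $i,\dots,j-1$ is slow.* Let $k=j-i$ and $\Sigma=\sum_{m=i}^{j-1}|v_m|^2$. At least $(k-5)/6$ of the steps are longer than $\tau\theta$, so $k\le5+6\Sigma/(\tau\theta)^2$. Using $|v|\le|v|^2/(\tau\theta)+\tau\theta$ and (2.3), we get
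$$|y_i-y_j|\le\frac{7\Sigma}{\tau\theta}+5\tau\theta,\qquad\Phi(y_i)-\Phi(y_j)\ge\frac{\Sigma}{4\tau}-\theta^2.$$
These give (2.4).

2) *The index $j$ is slow, and $y_i,y_j$ lie in the same box.* Put $w=y_i-y_j$. Dividing (2.1), with $l=i$ and $m=j$, by $\tau$ gives
$$\langle\nabla\Phi(y_j),w\rangle\ge-\theta|w|-(\sqrt n+1)\tau\theta-\nu_0/\tau.$$
By (2.2),
$$\Phi(y_i)-\Phi(y_j)\ge|w|^2/2-\theta|w|-\theta^2\ge\theta|w|-3\theta^2.$$

3) *The index $i$ is slow and $j=i+1$.* This follows from (2.3).

Now fix $i$, and suppose $j>i$ is the first index with $|y_j-y_i|\ge1$. Starting from $i$, proceed to the first slow index below $j$. Jump to the last slow index below $j$ whose point lies in the same box, make one more step, and repeat. When no slow index remains, proceed to $j$. No box is used twice, so $[i,j]$ is divided into at most $Q$ pieces of the three kinds. Summing (2.4) gives
$$\Phi(y_i)-\Phi(y_j)\ge\theta/28-3Q\theta^2=\theta/56.$$
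Since $0\le\Phi\le n$, at most $56n/\theta$ such exits can occur in succession. Each moves the point by at most 2. Therefore $|y_M-y_0|\le112n/\theta+1$. ∎

## 3 Changing the parameter in Minty's mapping

The Yosida approximation of a monotone mapping is constant along the lines $t\mapsto x+ty$. We first construct finitely many approximations of $T$ that have this property exactly.

**Lemma 3.1** *For every $n$, $R\ge2$ and $\nu>0$ there exist $\eta>0$, $a\ge1$ and an integer $N$ with the following property. Let $T:\mathbf R^n\to Y$ be single-valued, continuous and $\eta$-monotone up to distance $1/\eta$. Then there are $1$-Lipschitz functions $d_1,\dots,d_N\ge0$ with $\min_jd_j\equiv0$ such that, if for nonempty $J\subset\{1,\dots,N\}$ we put*
$$d_J=\max_{j\in J}d_j,\qquad D_J(z)=\min_c\big(|z-c|+a\,d_J(c)\big),$$
$$\Omega_J=\{(z,t):0<t\le1,\ D_J(z)<(R-1)t\},$$
*there are continuous mappings $u_J:\Omega_J\to Y$ satisfying:*

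*a) $u_J(\cdot,t)$ is locally $3/t$-Lipschitz;*

*b) if $u_J(x+ty,t)=y$, then $u_J(x+t'y,t')=y$ whenever $(x+t'y,t')\in\Omega_J$;*

*c) if $z=x+tT(x)$, $(z,t)\in\Omega_J$ and $d_j(z)>t$ for all $j\notin J$, then $|u_J(z,t)-T(x)|\le\nu$.*

*If $T$ is jointly continuous in $x$ and a parameter $b$, then $d_j$, $D_J$ and $u_J$ are jointly continuous as well.*

**Proof.** Choose $\kappa>0$ with $2\kappa\sqrt n\le1/2$ and $\sqrt{3\kappa R}+2\kappa\sqrt nR\le\nu$.

For a nonempty compact convex $K\subset Y$, let $r_K\in(0,1]$ be the radius of a ball of the affine hull of $K$ that lies in $K$. For a singleton take $r_K=1$. Put $\delta_K=\kappa r_K/4$. By Blaschke's compactness theorem there is a finite family $\mathcal K$ of such sets with the property that every nonempty compact convex subset of $Y$ is within Hausdorff distance $\delta_K$ of some $K\in\mathcal K$. Put
$$\delta=\min_{\mathcal K}\delta_K,\qquad a=\max_{\mathcal K}\frac1{\kappa r_K},\qquad\ell=6R,\qquad\eta=\min\Big\{\delta,\frac1{3\ell}\Big\}.$$

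Let $y_1,\dots,y_N\in Y$ be a $\delta$-net of $Y$, and define
$$d_j(z)=\min_c\Big(|z-c|+\frac\ell\delta\big(|T(c)-y_j|-\delta\big)_+\Big).$$
Thus $d_j(z)=0$ when $|T(z)-y_j|\le\delta$. Moreover,
$$d_j(z)\le\ell\ \Longrightarrow\ |z-c|\le d_j(z)\text{ and }|T(c)-y_j|\le2\delta\text{ for some }c.\tag{3.1}$$

Fix $J$, and choose $K\in\mathcal K$ within $\delta_K$ of $\operatorname{co}\{y_j:j\in J\}$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}(K-K)$. We claim that
$$|P(c-c')|\le\kappa\big(|c-c'|+a\,d_J(c)+a\,d_J(c')\big)\qquad\text{if }|c-c'|\le\ell.\tag{3.2}$$
This is trivial if $d_J(c)$ or $d_J(c')$ exceeds $\ell$. Otherwise, for $j,l\in J$, apply (1.2) to the points that (3.1) provides near $c$ and $c'$. This gives
$$\langle c-c',y_j-y_l\rangle\ge-(\eta+4\delta)|c-c'|-d_J(c)-d_J(c').$$
Hence, for $k,k'\in K$,
$$\langle c-c',k-k'\rangle\ge-7\delta_K|c-c'|-d_J(c)-d_J(c').$$
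Since $K-K$ contains the ball of $V$ with centre 0 and radius $2r_K$, (3.2) follows.

Let $(f_i)$ be an orthonormal basis of $V$. Define $\gamma=\sum_i\gamma_if_i$ by
$$\gamma_i(x)=\min_{|c-x|\le\ell/2}\Big[\langle f_i,c\rangle+2\kappa\big(|x-c|+a\,d_J(c)\big)\Big].$$
Suppose $D_J(x)<R$, and let $c_0$ attain $D_J(x)$. At $c_0$ the bracket equals $\langle f_i,c_0\rangle+2\kappa D_J(x)$. By (3.2), at any admissible $c$ it is at least $\langle f_i,c_0\rangle-\kappa D_J(x)+\kappa|x-c|$. Consequently
$$|\gamma(x)-Pc_0|\le2\kappa\sqrt n\,D_J(x),\tag{3.3}$$
and every minimizer satisfies $|x-c|\le3D_J(x)<\ell/2$. Minimizers thus remain admissible at nearby points, so $\gamma$ is locally $2\kappa\sqrt n$-Lipschitz on $\{D_J<R\}$.

For $(z,t)\in\Omega_J$ the ball $B(z;t)$ lies in $\{D_J<R\}$. Hence
$$y\longmapsto\Pi_K\Big(\frac{z-\gamma(z-ty)}t\Big)$$
is a contraction of $K$ with constant $1/2$. Let $u_J(z,t)$ be its fixed point. For nearby $z,z'$ the fixed points satisfy $|y-y'|\le\frac3{2t}|z-z'|+\frac12|y-y'|$, which gives a). The equation $u_J(x+ty,t)=y$ says that $y$ maximizes $\langle x-\gamma(x),\cdot\rangle$ on $K$. This condition does not involve $t$, which gives b).

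Under the hypotheses of c), every $j$ with $d_j(x)=0$ belongs to $J$. So $\operatorname{dist}(T(x),K)\le2\delta_K\le\kappa$. Let $c_0$ attain $D_J(z)$. Then $|x-c_0|\le Rt$ and $d_J(c_0)\le\kappa Rt$. Applying (1.2) to $x$ and the points that (3.1) provides near $c_0$, we obtain
$$\langle x-c_0,k-T(x)\rangle\le4\delta_K|x-c_0|+d_J(c_0)\le2\kappa Rt\qquad(k\in K).$$
With $w=(z-c_0)/t$ and $k_0=\Pi_Kw$ we therefore have
$$\langle w-T(x),k_0-T(x)\rangle\le2\kappa R,\qquad\langle w-k_0,T(x)-k_0\rangle\le\kappa R.$$
Adding gives $|T(x)-k_0|^2\le3\kappa R$. Since $\Pi_K=\Pi_K\circ P$, (3.3) and the Lipschitz bound for $\gamma$ give $|u_J(z,t)-k_0|\le2\kappa\sqrt nR$. This proves c).

Finally, all minima above can locally be taken over a fixed compact set, and fixed points of uniform contractions depend continuously on parameters. ∎

The essential point of the next theorem is that $\eta$ and $C$ do not depend on the ratio $\lambda/\mu$.

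**Theorem 3.2** *For every $n$ and $\sigma\in(0,1]$ there exist $\eta>0$ and $C\ge1$ with the following property. Let $T:\mathbf R^n\times B\to Y$ be a submonotone family, and let $\mu\le\lambda$ be positive continuous functions on $B$. Suppose that each $T(\cdot,b)$ is $\eta$-monotone up to distance $\lambda(b)/\eta$. Then there is a continuous $h:\mathbf R^n\times B\to\mathbf R^n$ such that each $h(\cdot,b)$ is a homeomorphism of $\mathbf R^n$ and*
$$\operatorname{Lip}h(\cdot,b)\le C\lambda(b)/\mu(b),\tag{3.4}$$
$$|h(x+\mu(b)y,b)-x-\lambda(b)y|\le\sigma\lambda(b)\qquad(y\in T(x,b)).\tag{3.5}$$

**Proof.** Take $p,\nu_0$ from Lemma 2.1 for $\sigma_1=\sigma/(8\sqrt n)$. Put
$$L=\max\{16,2/\nu_0\},\qquad R=L^6,\qquad\Lambda=\sqrt n+4.$$
Choose $\nu>0$ with $\nu_1:=(\Lambda L^\Lambda+1)\nu\le\min\{\sigma_1,\nu_0/6\}$. Take $\eta,a,N$ from Lemma 3.1, and decrease $\eta$ so that $\sqrt n\,\eta\le\nu$ and $\sqrt{2\eta}\le\sigma/2$. Rescaling $x$, we may assume $\lambda\equiv1$. We mostly omit $b$ from the notation.

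*Step 1. Reduction to continuous $T$.* Let $T_i^+$ and $T_i^-$ be the maximum and minimum of the $i$-th coordinate on the values of $T$. They are respectively upper and lower semicontinuous in $(x,b)$. For fixed $b$ we have $T_i^+(x)\le T_i^-(x+se_i)+o(1)$ as $s\downarrow0$, uniformly on bounded sets, where $e_i$ is the $i$-th basis vector. Integration shows that $T_i^+=T_i^-$ almost everywhere.

Thus the average $T'(x)$ of $T$ over $B(x;\eta\mu)$ is well defined. By Fatou's lemma it is continuous in $(x,b)$. It is also $\eta$-monotone up to distance $1/\eta$.

Given $y\in T(x)$, Brouwer's theorem provides $x'$ with $x'+\mu T'(x')=x+\mu y$. Averaging (1.2) over the points of $B(x';\eta\mu)$ gives
$$-\mu|y-T'(x')|^2=\langle x-x',y-T'(x')\rangle\ge-2\eta\mu.$$
Hence $|x'+T'(x')-x-y|\le\sqrt{2\eta}\le\sigma/2$. It therefore suffices to treat continuous single-valued $T$, with $\sigma/2$ in (3.5).

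*Step 2. Construction of $h$.* Use the objects of Lemmas 1.4 and 3.1. Put $o_J=\min_{j\notin J}d_j$, with $\min\emptyset=+\infty$, and
$$\Delta_J(z,t)=\min\Big\{6-\log_L\Big(1+\frac{D_J(z)}t\Big),\ \log_L\Big(1+\frac{o_J(z)}t\Big)-6\Big\}.$$
This function is $1/t$-Lipschitz in $z$ and $1$-Lipschitz in $\log_Lt$. It is positive exactly when $D_J(z)<(R-1)t<o_J(z)$. Since $d_j\le D_J$ for $j\in J$, the sets $\{\Delta_J>0\}$ are pairwise disjoint.

Put $\Delta=\max\{0,\max_J\Delta_J\}$. For $0<t\le1$ define
$$u=\bar u+\min\{1,\Delta\}\,(u_J-\bar u)\ \text{ on }\{\Delta_J>0\},\qquad u=\bar u\ \text{ elsewhere}.$$
Then $u$ is continuous, takes values in $Y$ and is $\Lambda/t$-Lipschitz in $z$. At $z=x+tT(x)$ both $u$ and $\bar u$ are within $\nu$ of $T(x)$. Every $z$ has this form by Brouwer's theorem, so $|u-\bar u|\le2\nu$.

Call the numbers $t_k=L^{-k}>\mu$, $k\ge0$, *levels*. Starting from $z(\mu)=z_0$, follow the equation
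$$z'(t)=u(z(t),t),\qquad\mu\le t\le1,$$
and on reaching each level $t_k$ make the jump
$$z\longmapsto z+t_k\,\omega_k(z)\,p(\bar u(z,t_k)),$$
with weight
$$\omega_k(z)=\min\{1,t_k/\mu-1\}\cdot\min\{1,(4-\Delta(z,t_k))_+\}.$$
Let $h(z_0)$ be the final position.

Each jump is the identity plus a $\frac14$-Lipschitz mapping, so $h$ is a homeomorphism. It is continuous in $(z_0,b)$, because the first factor of $\omega_k$ vanishes when $\mu(b)$ reaches $t_k$.

Before and after every jump we have $|z(t)-z_0|\le t/4+2\sigma_1t\le t/2$. Since $D_J$ and $o_J$ are $1$-Lipschitz,
$$|\Delta_J(z(t),t)-\Delta_J(z_0,t)|\le\log_L2\le1/4.\tag{3.6}$$
In particular, along a trajectory $\Delta_J$ changes by at most $3/2$ while $t$ changes by a factor of at most $L$.

*Step 3. Proof of (3.4).* Fix $z_0$. Call a level *exceptional* if $d_j(z_0)/t_k\in(1/a,L^{12})$ for some $j$. There are at most $N'=N(13+\log_La)$ exceptional levels. The flow from $\max\{\mu,t_k/L\}$ to $t_k$, followed by the jump, is always $2L^\Lambda$-Lipschitz.

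If $t_k$ is not exceptional, put $J=\{j:d_j(z_0)\le t_k/a\}$. This set is nonempty, $D_J(z_0)\le t_k$, and $o_J(z_0)\ge L^{12}t_k$. So $\Delta_J(\cdot,t_k)>5$ near $z_0$. By (3.6), all trajectories starting near $z_0$ have $u=u_J$ during this part of the flow, and their jump at $t_k$ is zero. By disjointness, consecutive nonexceptional levels have the same $J$.

By Lemma 3.1 b) and uniqueness for the differential equation, a whole run of nonexceptional levels, from time $s$ to time $t$, acts on these trajectories by
$$z\longmapsto z+(t-s)u_J(z,s).$$
This mapping is locally $3t/s$-Lipschitz. There are at most $N'+1$ runs, and the product of their ratios $t/s$ is at most $1/\mu$. Thus $h$ is $C/\mu$-Lipschitz near $z_0$, where $C=3(6L^\Lambda)^{N'}$. As $z_0$ is arbitrary, (3.4) follows.

*Step 4. The weights.* Fix $x_0$, and follow the trajectory from $z_0=x_0+\mu T(x_0)$. Put $s_0=\mu$. Let $s_1<\dots<s_M$ be the levels with nonzero weight, and let $\alpha_m$ be the weight at $s_{m+1}$. We show that among any six consecutive $\alpha_m$ one equals 1.

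Only the lowest level can have a first factor below 1. If the assertion failed, there would thus be five consecutive levels $s_m$ with $3<\Delta<4$. All levels between them have $\Delta\ge4$, so by (3.6) all five belong to the same $J$. At each of them $\Delta_J(z_0,t_k)\in(11/4,17/4)$. This forces
$$D_J(z_0)/t_k\in(L^{3/2},L^{13/4})\quad\text{or}\quad o_J(z_0)/t_k\in(L^{17/2},L^{41/4}).$$
Each alternative holds for at most two levels, a contradiction.

*Step 5. Proof of (3.5).* Put $y_0=T(x_0)$. For $m\ge1$ write the position after the jump at $s_m$ as $x_m+s_my_m$ with $y_m=T(x_m)$. Let $I_m$ be the time interval from $s_m$ to $s_{m+1}$, where $s_{M+1}=1$. We claim that
$$|z'(t)-y_m|\le\nu_1\qquad\text{on }I_m.\tag{3.7}$$

Suppose first that $I_m$ has levels in its interior. Then $\Delta\ge4$ at all of them, so by (3.6) one $\Delta_J$ exceeds 1 throughout $I_m$. By Lemma 3.1 b), $z'$ is then constant, and it is within $\nu$ of $y_m$.

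Otherwise $s_{m+1}\le Ls_m$. The function $\xi(t)=z(t)-x_m-ty_m$ satisfies $\xi(s_m)=0$ and $|\xi'|\le\Lambda|\xi|/t+\nu$. Gronwall's inequality gives $|\xi(t)|\le L^\Lambda\nu t$, and (3.7) follows.

By (3.7) and $|u-\bar u|\le2\nu$, the jump at $s_{m+1}$ yields
$$\Big|\frac{x_{m+1}-x_m}{s_{m+1}}-\big(y_m+\alpha_mp(y_m)-y_{m+1}\big)\Big|\le2\nu_1\qquad(m<M).$$
In particular $|x_{m+1}-x_m|\le s_{m+1}$, and therefore $|x_m-x_l|\le2s_{m+1}/L$ for $l\le m$. Applying (1.2) to $x_{m+1}$ and $x_l$ now gives
$$\langle y_m+\alpha_mp(y_m)-y_{m+1},y_l-y_{m+1}\rangle\le2\eta+\nu_1+1/L\le\nu_0.$$

By Step 4 and Lemma 2.1, $|y_m-y_0|\le\sigma_1$ for all $m$. The jumps have total length at most $2\sigma_1$. Hence
$$|h(z_0)-x_0-y_0|\le\int_\mu^1|z'(t)-y_0|\,dt+2\sigma_1\le4\sigma_1\le\sigma/2.\qquad∎$$

## 4 Submonotone families in $\mathbf R^n$

**Theorem 4.1** *For every submonotone family $T:\mathbf R^n\times B\to\mathbf R^n$ there is a homeomorphism of $\operatorname{Gr}T$ onto $\mathbf R^n\times B$ that preserves the coordinate $b$.*

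**Proof.** Multiplying $T$ by a positive continuous function changes the graph by a homeomorphism preserving $b$. So we may assume $|y|\le1/(4+|x|)$ on the graph. For each $\eta$, (1.2) is then trivial outside a bounded subset of $\mathbf R^n$. Compactness and a partition of unity on $B$ give a continuous $r_\eta>0$ such that $T(\cdot,b)$ is $\eta$-monotone up to distance $r_\eta(b)$.

Put $\sigma_0=1$. Inductively, let $\eta_k,C_k$ correspond to $\sigma_k$ in Theorem 3.2, and put
$$\sigma_{k+1}=\frac{2^{-k-1}}{C_0\cdots C_k}.$$
Choose a decreasing sequence of positive continuous functions $\lambda_k\le\min\{2^{-k},\eta_kr_{\eta_k}\}$. Let $h_k$ be given by Theorem 3.2 for $\lambda=\lambda_k$ and $\mu=\lambda_{k+1}$. For $j\le k$ define on $\operatorname{Gr}T$, omitting $b$,
$$g_{j,k}(x,y)=h_j\circ\dots\circ h_{k-1}(x+\lambda_ky).$$
By (3.4) and (3.5),
$$|g_{j,k+1}-g_{j,k}|\le C_j\cdots C_{k-1}\sigma_k\lambda_j\le2^{-k}\lambda_j.$$
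So $g_{j,k}$ converges uniformly, as $k\to\infty$, to a continuous $g_j$, and
$$g_0=h_0\circ\dots\circ h_{j-1}\circ g_j,\qquad|g_j(x,y)-x-\lambda_jy|\le2^{1-j}\lambda_j.$$

Suppose $g_0(x,y)=g_0(x',y')$ for the same $b$. Then all $g_j$ agree at these two points, so
$$|(x-x')/\lambda_j+y-y'|\le2^{2-j}\qquad\text{for all }j.$$
This gives first $x=x'$ and then $y=y'$. Thus $(g_0,b)$ is injective.

It is a closed mapping, because $g_0-x$ and $y$ are bounded and the graph is closed. For fixed $b$, Kakutani's theorem shows that $(x,y)\mapsto x+\lambda_ky$ is onto $\mathbf R^n$. Hence each $g_{0,k}$ is onto, and $(g_0,b)$ has dense range. Being closed, it is onto. ∎

Minty's change of variables also straightens the graph inside the ambient space. For $n\ge3$ this too remains true.

**Corollary 4.2** *Let $n\ge3$ and let $T:\mathbf R^n\to\mathbf R^n$ be maximal strictly submonotone. Then a homeomorphism of $\mathbf R^{2n}$ carries $\operatorname{Gr}T$ onto $\mathbf R^n\times\{0\}$.*

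**Proof.** We use two known facts about a closed copy $G$ of $\mathbf R^n$ in $\mathbf R^m$, where $m\ge5$ and $m-n\ge3$. If $G$ is 1-LCC, meaning that small loops in its complement contract in small subsets of the complement, then $G$ is locally flat ([2], [6]). If $G$ is locally flat, it is flat [22].

By compactness of the sphere, $T$ is a submonotone family with $B$ a point. So $G=\operatorname{Gr}T$ is a closed copy of $\mathbf R^n$. Normalize $T$ as in the preceding proof, which changes $G$ by an ambient homeomorphism.

Given $\eta>0$, take $t\le1$ small and $\bar u$ from Lemma 1.4. Then $z=x+ty$ and $v=y-\bar u(z,t)$ are global topological coordinates, and $|v|\le\sqrt n\,\eta$ on $G$. Consider a continuous mapping of the 2-disc into $\mathbf R^{2n}$. Since $n\ge3$, its $v$-component can be perturbed to miss 0 and then pushed radially into $\{|v|\ge2\sqrt n\,\eta\}$. With $z$ kept fixed, points move by $O(\eta)$.

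Thus every such mapping is a uniform limit of mappings that miss $G$. Since $G$ is closed, it is 1-LCC. ∎

## 5 Minty's theorem in Banach spaces

In the next two lemmas $T:U\to E^*$ is maximal strictly submonotone and $G=\operatorname{Gr}T$.

Call a mapping $v:U\to E$ *simple* if it vanishes outside an open set $W\subset U$, and on $W$ has the form
$$v(x)=\min\{1,\operatorname{dist}(x,E\setminus W)\}\,e(x),$$
where $e:W\to E$ is locally constant and $\|e(x)\|\le1$. Simple mappings are continuous. For a finite-dimensional subspace $F\subset E$ and simple $v_1,\dots,v_k$ put
$$G(F;v_1,\dots,v_k)=\big\{\big(x,\,y|_F,\,\langle v_1(x),y\rangle,\dots,\langle v_k(x),y\rangle\big):(x,y)\in G\big\}.$$
The mapping from $G$ that defines this set is continuous, by local boundedness. It is perfect, because $G\to U$ is. In particular the set is closed in $U\times F^*\times\mathbf R^k$. Forgetting the last coordinate is a perfect surjection onto $G(F;v_1,\dots,v_{k-1})$ whose fibres are arcs or points.

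**Lemma 5.1** *Every $G(F;v_1,\dots,v_k)$ is an $E$-manifold.*

**Proof.** We use induction on $k$, for all $F$ at once.

Let $k=0$. The case $F=\{0\}$ is trivial. Otherwise write $E=F\oplus B$, and identify $F$ and $F^*$ with $\mathbf R^n$. Given $x_0\in U$, take a continuous $\varphi\ge0$ with support in $U$ and equal to 1 near $x_0$. By compactness of $S\cap F$, the mapping $x\mapsto\varphi(x)T(x)|_F$, extended by zero, is a submonotone family. By Theorem 4.1 its graph is homeomorphic to $E$. That graph coincides with $G(F)$ over a neighbourhood of $x_0$.

Let $k\ge1$, and let $q:X\to Z$ forget the last coordinate of $X=G(F;v_1,\dots,v_k)$. By induction $Z$ is an $E$-manifold. Let $W$ and $e$ be associated with $v_k$, and let $Z'$ be the part of $Z$ over $W$.

Over an open set on which $e$ is constant, $X$ is homeomorphic to the corresponding part of $G(F+\mathbf Re;v_1,\dots,v_{k-1})$. So $q^{-1}(Z')$ is an $E$-manifold. If $Z'=Z$ we are done. Otherwise fix a metric $\rho$ on $Z$. Theorem 1.5 gives a homeomorphism $h:q^{-1}(Z')\to Z'$ with
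$$\rho(h(\zeta),q(\zeta))<\tfrac12\operatorname{dist}(q(\zeta),Z\setminus Z').$$

The mapping $q$ is one-to-one over $Z\setminus Z'$. Extending $h$ by $q$ therefore gives a continuous bijection $X\to Z$. If $h(\zeta_m)\to w\notin Z'$, the last inequality gives $q(\zeta_m)\to w$. Then $\zeta_m\to q^{-1}(w)$, because $q$ is perfect. So $X$ is homeomorphic to $Z$. ∎

**Lemma 5.2** *If $G$ is metrizable, there are simple $v_1,v_2,\dots$ such that, for every $x\in U$, the vectors $v_k(x)$ separate the points of $T(x)$.*

**Proof.** Fix a metric on $G$ and an integer $m\ge1$. The space of triples $(x,y,y')$ with $y,y'\in T(x)$ projects perfectly onto $U$. For finite $A\subset S$, let $Z_A$ be the closed set of triples for which $y=y'$ on $A$ while $(x,y)$ and $(x,y')$ are at distance at least $1/m$.

The sets $Z_A$ decrease with $A$ and have empty intersection. By compactness of the fibres, each $x\in U$ lies outside the projection of some $Z_A$, and that projection is closed. By A. H. Stone's theorem, $U$ is thus covered by countably many families, each consisting of disjoint open sets, where every set $W$ misses the projection of some $Z_{A(W)}$.

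For each family and each $i\ge1$, let $e(x)$ be the $i$-th element of $A(W)$ for $x\in W$, or 0 if there is none. This defines countably many simple mappings. Together, for all $m$, they separate points as required. ∎

We can now prove the main result.

**Theorem 5.3** *Let $U$ be a nonempty open subset of a Banach space $E$, and let $T:U\to E^*$ be strictly submonotone with nonempty values. For the norm $\times$ weak\* topology, the following are equivalent:*

*a) $T$ is maximal and $\operatorname{Gr}T$ is metrizable;*

*b) $\operatorname{Gr}T$ is closed in $U\times E^*$, and for every continuous $\varepsilon:U\to(0,\infty)$ there is a homeomorphism $g:\operatorname{Gr}T\to U$ with $\|g(x,y)-x\|\le\varepsilon(x)$.*

**Proof.** a) $\Rightarrow$ b). The graph $G$ is closed by Proposition 1.2. We may assume $\varepsilon(x)\le\min\{1,\frac12\operatorname{dist}(x,E\setminus U)\}$.

Take $v_k$ from Lemma 5.2, and put $G_k=G(\{0\};v_1,\dots,v_k)\subset U\times\mathbf R^k$. Thus $G_0=U$. Let $\rho_k$ be the metric of the norm $\|x\|+\sum|s_i|$ on $E\times\mathbf R^k$. Let $q_k:G\to G_k$ and $r_k:G_{k+1}\to G_k$ be the natural surjections.

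By Lemma 5.1 and Theorem 1.5 we can choose, one after another, homeomorphisms $h_k:G_{k+1}\to G_k$ so close to $r_k$ that the mappings
$$g_{j,k}=h_j\circ\dots\circ h_{k-1}\circ q_k:G\to G_j$$
satisfy
$$\rho_j\big(g_{j,k+1}(x,y),g_{j,k}(x,y)\big)<2^{-k-1}\varepsilon(x)\qquad(j\le k).$$
Indeed, at stage $k$ these are finitely many conditions, and they define a neighbourhood of the diagonal in $G_k\times G_k$.

The part of $G_j$ over the closed ball with centre $x$ and radius $\varepsilon(x)$ is complete. Hence $g_{j,k}$ converges uniformly to a continuous $g_j:G\to G_j$, and
$$g_0=h_0\circ\dots\circ h_{j-1}\circ g_j,\qquad\rho_j(g_j(x,y),q_j(x,y))\le2^{-j}\varepsilon(x).\tag{5.1}$$
We show that $g=g_0$ is a homeomorphism.

If $g(\zeta)=g(\zeta')$, then (5.1) gives $\rho_j(q_j\zeta,q_j\zeta')\le2^{1-j}$ for all $j$. The left side is nondecreasing in $j$, so it is always zero. By Lemma 5.2, $\zeta=\zeta'$.

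Suppose $g(x_m,y_m)\to w\in U$. Then $g_j(x_m,y_m)$ converges for each $j$. By (5.1), $(x_m)$ is a Cauchy sequence, and its limit $x$ satisfies $\|x-w\|\le\frac12\operatorname{dist}(x,E\setminus U)$. Hence $x\in U$. As $G\to U$ is perfect, $(x_m,y_m)$ has a convergent subsequence. So $g$ is closed.

Finally, $g$ is a uniform limit of the surjections $g_{0,k}$. Its range is dense and closed, and therefore equals $U$.

b) $\Rightarrow$ a). Metrizability is clear. Let $(x_0,y_0)$ belong to the graph of a strictly submonotone extension of $T$. Fix a finite-dimensional $F\subset E$, and identify $F^*$ with $F$ by an inner product.

For small $\lambda>0$ take $g$ with $\varepsilon\equiv\lambda^2$, and write $g^{-1}(z)=(x(z),y(z))$. By local boundedness and Brouwer's theorem there is $z\in x_0+F$ with
$$z=x_0+\lambda v_\lambda,\qquad v_\lambda=(y_0-y(z))|_F,$$
where $y(z)$ stays bounded as $\lambda\to0$. Thus $x(z)-x_0=\lambda v_\lambda+O(\lambda^2)$.

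If $v_\lambda\to v\ne0$ along a sequence $\lambda\to0$, then (1.1) in the direction $v/\|v\|$ gives $-|v|^2\ge0$, which is absurd. So $v_\lambda\to0$. Since $F$ is arbitrary, $(x_0,y_0)$ lies in the closure of $\operatorname{Gr}T$, and hence in $\operatorname{Gr}T$. ∎

**Corollary 5.4** *Let $T:U\to E^*$ be maximal strictly submonotone. Then assertion b) of Theorem 5.3 holds in each of the following cases:*

*1) $E$ is separable;*

*2) $T$ has norm compact values and is norm to norm upper semicontinuous. In this case $\operatorname{Gr}T$ may be given the norm $\times$ norm topology.*

*On every nonseparable $E$ there is a maximal monotone $T:E\to E^*$ whose graph is not homeomorphic to $E$.*

**Proof.** In case 1), let $(e_i)$ be dense in $S$. The mapping $(x,y)\mapsto(x,(\langle e_i,y\rangle)_i)$ is a perfect injection of the graph into $U\times\mathbf R^{\mathbf N}$, hence an embedding.

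In case 2), the graph with the norm topology projects perfectly onto $U$. So the identity onto the graph with the weaker topology is closed, and the two topologies agree.

For the last assertion take $T=\partial\|\cdot\|$. Its value at 0 is the dual ball, which is not weak\* metrizable. ∎

## 6 Subdifferentials of suprema and the distance function

A locally Lipschitz $f:U\to\mathbf R$ is *directionally approximately convex* [4] if, with the quantifiers of Definition 1.1,
$$f(sx+(1-s)x')\le sf(x)+(1-s)f(x')+\varepsilon s(1-s)\|x-x'\|\qquad(0<s<1).\tag{6.1}$$
Its Clarke subdifferential $\partial f$ is then strictly submonotone [4]. Indeed, (6.1) holds on an open set of pairs, so Clarke's derivative satisfies $f^0(x;x'-x)\le f(x')-f(x)+\varepsilon\|x-x'\|$, and one adds the symmetric inequality. Since $\partial f$ is a cusco [3], it is maximal.

The suprema in b) below are of the kind studied in [10], Section 5.

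**Corollary 6.1** *Let $E$ be separable. Assertion b) of Theorem 5.3 holds for $T=\partial f$ in each of the following cases:*

*a) $f$ is locally Lipschitz and directionally approximately convex on $U$;*

*b) $f=\sup_\alpha f_\alpha$ is finite, the $f_\alpha$ are Gateaux differentiable and locally equi-Lipschitz on $U$, and for all $x_0\in U$ and $e\in S$ the quotients $(f_\alpha(x+te)-f_\alpha(x))/t$ converge as $t\downarrow0$, uniformly in $\alpha$ and in $x$ near $x_0$;*

*c) the norm is uniformly Gateaux differentiable, $A\ne E$ is nonempty and closed, $U=E\setminus A$ and $f=-\operatorname{dist}(\cdot,A)$.*

**Proof.** Case a) follows from Corollary 5.4.

In case b), for $z$ near $x_0$, $e'\in S$ near $e$ and small $t,t'>0$, we have for all $\alpha$
$$\frac{f_\alpha(z+te')-f_\alpha(z)}t+\frac{f_\alpha(z-t'e')-f_\alpha(z)}{t'}\ge-\varepsilon.$$
This is (6.1) for $f_\alpha$, with $\delta$ independent of $\alpha$. It passes to the supremum.

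Case c) is b) for $f_\alpha(x)=-\|x-\alpha\|$, $\alpha\in A$. ∎

**Corollary 6.2** *Let $E$ be any Banach space, $A$ a nonempty compact space and $f(x)=\max_{\alpha\in A}f_\alpha(x)$ on $U$. Suppose that $f_\alpha(x)$ and the Fréchet derivative $f_\alpha'(x)$ are jointly continuous in $(x,\alpha)$, the latter in norm. Then $\operatorname{Gr}\partial f$, with the norm topology, is homeomorphic to $U$.*

**Proof.** By compactness, the hypotheses on the $f_\alpha$ in Corollary 6.1 b) hold, so $f$ satisfies (6.1). By [3], Section 2.8, $\partial f(x)$ is the closed convex hull of $\{f'_\alpha(x):f_\alpha(x)=f(x)\}$. This hull is norm compact and depends norm upper semicontinuously on $x$. Apply case 2) of Corollary 5.4. ∎

In [10] and [20] a mapping is called *submonotone* if the inequality of Definition 1.1 is required only for $x'=x_0$. This weaker property does not suffice.

**Example 6.3** *There is a submonotone cusco on $\mathbf R^2$ whose graph is not locally connected.*

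For $k\ge1$ let $\psi_k:\mathbf R^2\to[0,1]$ be continuous, equal to 1 at $a_k=(2^{-k},4^{-k})$ and zero outside $B(a_k;8^{-k})$. Put
$$T(x)=\{0\}\times\Big(\operatorname{Sgn}x_2-\sum_k\psi_k(x)\Big),\qquad\operatorname{Sgn}0=[-1,1].$$
This is a cusco. Near any nonzero point it is the sum of a monotone and a continuous mapping. It is also submonotone at 0, because $x_2/|x|\to0$ on the discs.

The points $(a_k,0)$ of the graph converge to $(0,0)$. In $\operatorname{Gr}T\cap\{|y|<1/2\}$, the part over each disc is relatively open and closed. So the graph is not locally connected at $(0,0)$.

## References

[1] M. Brown, 'Some applications of an approximation theorem for inverse limits', *Proc. AMS* 11 (1960), 478–483.

[2] J.L. Bryant, C.L. Seebeck, 'Locally nice embeddings in codimension three', *Quart. J. Math. Oxford* 21 (1970), 265–272.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

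[4] A. Daniilidis, P. Georgiev, 'Approximate convexity and submonotonicity', *J. Math. Anal. Appl.* 291 (2004), 292–301.

[5] A. Daniilidis, P. Georgiev, J.-P. Penot, 'Integration of multivalued operators and cyclic submonotonicity', *Trans. AMS* 355 (2003), 177–195.

[6] R.J. Daverman, G.A. Venema, *Embeddings in Manifolds*, AMS, 2009.

[7] G. David, S. Semmes, 'Singular integrals and rectifiable sets in $\mathbf R^n$', *Astérisque* 193 (1991).

[8] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, 'The dimension of semialgebraic subdifferential graphs', *Nonlinear Anal.* 75 (2012), 1231–1245.

[9] S. Ferry, 'The homeomorphism group of a compact Hilbert cube manifold is an ANR', *Ann. of Math.* 106 (1977), 101–119.

[10] P.Gr. Georgiev, 'Submonotone mappings in Banach spaces and applications', Preprint No 11, Institute of Mathematics, Bulgarian Academy of Sciences, 1993; *Set-Valued Anal.* 5 (1997), 1–35. Numbering refers to the preprint.

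[11] W.E. Haver, 'Mappings between ANRs that are fine homotopy equivalences', *Pacific J. Math.* 58 (1975), 457–461.

[12] G.J. Minty, 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* 29 (1962), 341–346.

[13] R.A. Poliquin, R.T. Rockafellar, 'Prox-regular functions in variational analysis', *Trans. AMS* 348 (1996), 1805–1838.

[14] F. Quinn, 'Ends of maps III: dimensions 4 and 5', *J. Differential Geom.* 17 (1982), 503–521.

[15] E.R. Reifenberg, 'Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type', *Acta Math.* 104 (1960), 1–92.

[16] R.T. Rockafellar, 'Maximal monotone relations and the second derivatives of nonsmooth functions', *Ann. Inst. H. Poincaré Anal. Non Linéaire* 2 (1985), 167–184.

[17] K. Sakai, *Geometric Aspects of General Topology*, Springer, 2013.

[18] K. Sakai, *Topology of Infinite-Dimensional Manifolds*, Springer, 2020.

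[19] L.C. Siebenmann, 'Approximating cellular maps by homeomorphisms', *Topology* 11 (1972), 271–294.

[20] J.E. Spingarn, 'Submonotone subdifferentials of Lipschitz functions', *Trans. AMS* 264 (1981), 77–89.

[21] J.E. Spingarn, 'Submonotone mappings and the proximal point algorithm', *Numer. Funct. Anal. Optim.* 4 (1981/82), 123–150.

[22] J. Stallings, 'On topologically unknotted spheres', *Ann. of Math.* 77 (1963), 490–503.

[23] H. Toruńczyk, 'Characterizing Hilbert space topology', *Fund. Math.* 111 (1981), 247–262.
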